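# How Far Beyond ℓ1 Minimization? Thresholds for Two-Class Sparse Representation Classification under the Principal Angle Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen, Chen and Priebe argued that a principal angle condition makes the sparse representation classifier correct at every sparsity level, whether the regression step is ℓ1 minimization or a cheaper substitute. We determine how far this holds for two classes. Fix the between-class principal angle $\gamma\in(0,\pi/2)$, let the within-class angle $\alpha$ tend to zero, and stop the regression when all residual correlations are at most $\lambda\le 1/2$. In the worst case over samples, the smallest safe $\lambda$ is asymptotic to $\alpha^3\cot\gamma/(3\sqrt3)$ for ℓ1 minimization, is of order $\alpha^2/\sqrt{\log(1/\alpha)}$ for orthogonal matching pursuit, and is asymptotic to $\alpha\cot(\gamma/2)$ for least squares on the ℓ1 support. The first two orders are also sharp for i.i.d. data when the distribution may depend on the sample size: below them, the error can be arbitrarily close to one. Full regression is inconsistent even for a fixed distribution. Its worst limiting error on a class of prior $\pi$ is asymptotic to $(1-\pi)\alpha^2\cot^2\gamma/4$.

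*Keywords:* sparse representation classification, ℓ1 minimization, orthogonal matching pursuit, full regression, class dominance, principal angle

## 1. Introduction

The sparse representation classifier (SRC) of [1] regresses a testing observation on the training data and returns the class that best reconstructs it. The original regression step is ℓ1 minimization, and it has long been debated whether this choice matters.

Much of the theory asks when the regression selects only columns of the correct class. Such conditions are given in [4] for ℓ1 minimization, in [5] for both ℓ1 minimization and orthogonal matching pursuit (OMP), and in [6], [7] for noisy subspaces. The use of coherence conditions for classification is examined in [8], and a span-level analysis of SRC residuals appears in [9]. Meanwhile [10] argues from experiments that ℓ2 regression is enough, and [11] responds that its class residuals can tie.

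Shen, Chen and Priebe [2] take a different route. They allow columns of the wrong class to be selected, and ask only that the correct class dominate the fit. Their principal angle condition requires the testing observation to be closer to each training point of its own class than to any span of $s$ points from other classes. Theorem 3 and Corollary 3 of [2] state that this gives class dominance asymptotically, at any sparsity level, for ℓ1 minimization, OMP, marginal regression and full regression, the last two under a rank condition.

The argument in [2] uses the sample size only to find one training point of the correct class, so it would give a bound uniform over all distributions. However, it assumes that a linear combination of points close to the testing observation is again close to it. This fails for coefficients of mixed signs. The journal version [3] instead assumes linearly independent class subspaces, which excludes the examples below.

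We therefore ask two questions. First, how far can each regression method be run before the principal angle condition stops protecting it? Second, does a large random sample repair the failures? We answer both with matching upper and lower bounds, for two classes and small within-class angle. To our knowledge, no such thresholds were previously known.

Section 2 reviews the methods, and Section 3 states the results. Subsection 3.1 treats given samples, Subsection 3.2 random samples, and Subsection 3.3 full regression. Section 4 works through an example, Section 5 concludes, and Section 6 contains the proofs.

## 2. Sparse Representation Review

### 2.1. The SRC Algorithm

Let $\mathcal X\in\mathbb R^{m\times n}$ have unit columns with labels in $\{1,2\}$. Let $x$ be a unit testing observation with label $y$. Given a regression vector $\beta$, write $\beta_k$ for its part on class $k$. SRC returns
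$$g(x)=\arg\min_k\|x-\mathcal X\beta_k\|,$$
where $\|\cdot\|$ is the Euclidean norm.

### 2.2. The Regression Methods

We compare the sparse methods under one stopping rule, $\|\mathcal X'r\|_\infty\le\lambda$, where $r=x-\mathcal X\beta$. This is the almost orthogonal criterion of [2, Algorithm 2]; see also [12].

- **ℓ1 minimization** minimizes $\frac12\|x-\mathcal X\beta\|^2+\lambda\|\beta\|_1$. This is the point where the homotopy path first meets the rule. Our statements hold for every minimizer.
- **OMP** adds the column most correlated with the residual and projects $x$ onto the selected columns. It repeats until the rule is met.
- **Refitted ℓ1** applies least squares to the support of the ℓ1 solution.

Two further methods have no tolerance. **Marginal regression** applies least squares to the $s$ columns most correlated with $x$. **Full regression** takes the minimum-norm least squares solution on all columns.

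## 3. Main Results

Write $x=a+b+r$, where $a=\mathcal X\beta_y$ and $b=\mathcal X\beta_{-y}$ are the contributions of the correct and the wrong class. A method *succeeds* if
$$\|b\|<\|a\|\quad\text{and}\quad\|x-a\|<\|x-b\|.$$
The first inequality is class dominance, and the second gives $g(x)=y$. The method *fails* if both inequalities are strictly reversed.

Let $\theta(\cdot,\cdot)\in[0,\pi/2]$ denote the principal angle. Throughout, $\gamma\in(0,\pi/2)$ and $\eta\in(0,1)$ are fixed, and "small $\alpha$" means $\alpha\le\alpha_0(\gamma,\eta)$. Unless $n$ is mentioned, asymptotic notation refers to $\alpha\to0$ and is uniform in the dimension, the data and $\lambda$.

### 3.1. Class Dominance on a Given Sample

**Definition.** *The data form an $(\alpha,\gamma)$-sample if:*

1. *there is a column of class $y$, and every such column is within angle $\alpha$ of $x$;*
2. *the span of all other columns makes an angle of at least $\gamma$ with $x$;*
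3. *those other columns are within angle $\alpha$ of one another.*

For $\alpha<\gamma$, the first two requirements give the condition of [2] at all sparsity levels at once, with a gap between the angles. The third says that the wrong class is also narrow. Among our upper bounds for given samples, only the one for OMP uses it.

**Theorem 1.** *Let $\lambda_1=\alpha^3\cot\gamma/(3\sqrt3)$, with $\alpha$ small.*

*(i) If $(1+\eta)\lambda_1\le\lambda\le1/2$, then ℓ1 minimization succeeds on every $(\alpha,\gamma)$-sample.*

*(ii) If $0<\lambda\le(1-\eta)\lambda_1$, then it fails on an $(\alpha,\gamma)$-sample with three columns in $\mathbb R^3$.*

The same three columns show that no gap between the angles suffices when the regression is run to completion.

**Corollary 1.** *For all $0<\alpha<\gamma<\pi/2$, there is an $(\alpha,\gamma)$-sample on which the following all fail: ℓ1 minimization with exact fit, OMP with zero tolerance, marginal regression with $s=3$, and full regression.*

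OMP must be stopped much earlier than ℓ1 minimization.

**Theorem 2.** *Let $\lambda_2=\alpha^2/\sqrt{\log(1/\alpha)}$, with $\alpha$ small.*

*(i) If $\lambda\ge3\lambda_2$, then OMP succeeds on every $(\alpha,\gamma)$-sample.*

*(ii) If $0<\lambda\le\lambda_2/40$, then it fails on some $(\alpha,\gamma)$-sample.*

The logarithm has a simple origin. OMP can make about $\alpha^4/\lambda^2$ steps, and each step can multiply the wrong class's contribution by a constant. Our example follows the idea behind the exponential growth of Gaussian elimination with partial pivoting [13].

The advantage of ℓ1 minimization is lost if it is used only to select columns. Other pitfalls of refitting are discussed in [14].

**Theorem 3.** *Let $\lambda_3=\alpha\cot(\gamma/2)$, with $\alpha$ small.*

*(i) If $(1+\eta)\lambda_3\le\lambda\le1/2$, then refitted ℓ1 succeeds on every $(\alpha,\gamma)$-sample.*

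*(ii) If $0<\lambda\le(1-\eta)\lambda_3$, then it fails on an $(\alpha,\gamma)$-sample with four columns in $\mathbb R^4$.*

At a given small tolerance, the three methods therefore allow within-class angles of order $\lambda^{1/3}$, $\lambda^{1/2}\log^{1/4}(1/\lambda)$ and $\lambda$, respectively.

### 3.2. Classification Error on Random Samples

Now let the testing pair $(X,Y)$ and the $n$ training pairs be i.i.d., and put $L_n=\Pr(g(X)\ne Y)$.

**Definition.** *In an $(\alpha,\gamma)$-distribution, any two support points of one class are within angle $\alpha$, and each support point makes an angle of at least $\gamma$ with the span of the other class.*

For $\alpha<\gamma$, such a distribution has zero Bayes error. It satisfies the condition of [2] with probability one at every sparsity level.

A testing observation is now exchangeable with the training data, so one might expect the bad samples to be rare. They need not be.

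**Theorem 4.** *Let $\alpha$ be small. Consider either ℓ1 minimization with $0<\lambda\le\alpha^3\cos\gamma/600$, or OMP with $0<\lambda\le\lambda_2/40$. For every sufficiently large $n$ there is an $(\alpha,\gamma)$-distribution, in dimension at most $C(\alpha)n^{1/3}$, on which the method fails with probability at least $1-\eta$.*

The worst-case error thus moves from nearly zero to nearly one within a constant factor of each threshold. Between the two thresholds, the methods are completely separated.

**Corollary 2.** *Let $\alpha$ be small.*

*(i) In the ranges of Theorems 1(i), 2(i) and 3(i), the respective method has $L_n\le1/n$ for every $(\alpha,\gamma)$-distribution.*

*(ii) Let $2\lambda_1\le\lambda\le\lambda_2/40$. For every sufficiently large $n$, some $(\alpha,\gamma)$-distribution has $L_n\le1/n$ for ℓ1 minimization and $L_n\ge1-\eta$ for OMP.*

*(iii) For a fixed $(\alpha,\gamma)$-distribution and fixed $\lambda\in(0,1/2]$, both ℓ1 minimization and OMP have $L_n\to0$.*

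By (iii), the distribution in Theorem 4 must depend on $n$. The theorem rules out the uniform bound that the argument of [2] would give, and is compatible with pointwise consistency. Marginal regression is unaffected, since it selects no wrong column once the correct class has $s$ columns.

### 3.3. Inconsistency of Full Regression

For full regression, pointwise consistency also fails.

**Theorem 5.** *Fix $\pi_1\in(0,1)$ and let $\pi_2=1-\pi_1$. For full regression,*
$$\sup\ \limsup_{n\to\infty}\Pr(g(X)\ne1\mid Y=1)=(1+o(1))\,\frac{\pi_2\,\alpha^2\cot^2\gamma}{4}.$$
*The supremum is over all $(\alpha,\gamma)$-distributions, in any finite dimension, with $\Pr(Y=1)=\pi_1$. The lower bound holds for five-point distributions in $\mathbb R^4$.*

In these examples $\mathcal X$ eventually has full row rank, the only kind of full rank possible when $n>m$. Under that reading of its rank hypothesis, the full regression part of [2, Corollary 3] is false.

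## 4. A Numerical Example

Take the sample of Theorem 1(ii) with $\alpha=0.1$ and $\gamma=60^\circ$. The following values come from the closed formulas in Section 6.2.

The exact fit puts coefficients of about $-15.0$ and $15.0$ on the two correct columns, and $2$ on the wrong column. Then $\|a\|=\sqrt3<2=\|b\|$. Both correct columns lie within $6^\circ$ of $x$, yet their combination $a$ is orthogonal to $x$.

For small $\lambda$, the ℓ1 solution has $x'b\approx1-4808\lambda$. This falls to $1/2$ at $\lambda\approx1.04\times10^{-4}$, close to the asymptotic threshold $\lambda_1\approx1.11\times10^{-4}$.

## 5. Conclusion

Under the principal angle condition, the regression methods of SRC have different worst-case behavior. For two narrow classes, ℓ1 minimization stays correct at much smaller tolerances than OMP, and refitting removes this advantage. Full regression can retain a positive error however large the sample. We have not determined the leading constant for OMP, or an analogue of Theorem 4 for refitted ℓ1.

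## 6. Proofs

### 6.1. Preliminaries

Changing the sign of a column does not affect $a$ or $b$. We therefore orient each correct column $z$ so that $x'z\ge\cos\alpha$. Let $Q$ be the orthogonal projection onto $x^\perp$.

We have $\|b\|^2-\|x-b\|^2=2x'b-1$, together with $a=x-b-r$ and $x-a=b+r$. This gives a test for failure:

**(F)** If $\|b\|=O(1)$, $\|r\|=o(1)$ and $x'b\ge1/2+c$ for a constant $c>0$, then the method fails for small $\alpha$.

For least squares fits, $r$ is orthogonal to $a$ and $b$. The two inequalities defining success are then equivalent.

We use the standard optimality conditions for ℓ1 minimization [15]. A vector $\beta$ is a minimizer if and only if $r=\lambda\nu$, where $|z_i'\nu|\le1$ for every column $z_i$, and $z_i'\nu=\operatorname{sign}\beta_i$ whenever $\beta_i\ne0$. All minimizers have the same residual. With $B=\|\beta\|_1$, it follows that
$$x'r=\|r\|^2+\lambda B,\qquad 0\le r'b=\lambda\|\beta_{-y}\|_1\le x'r.\tag{1}$$

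Let $\theta_0\le\alpha$ be the angle from $x$ to its nearest correct column, and let $\lambda\le1/2$. Using that column alone, with coefficient $\cos\theta_0-\lambda$, gives an objective of at most $\theta_0^2/2+\lambda-\lambda^2/2$. Also,
$$1-x'r=x'\mathcal X\beta\le B-(1-\cos\gamma)\|\beta_{-y}\|_1.$$
Substituting this lower bound for $B$ into the objective yields
$$\|r-\lambda x\|^2+2\lambda(1-\cos\gamma)\|\beta_{-y}\|_1\le\theta_0^2\le\alpha^2.\tag{2}$$
In particular, $\|Qr\|\le\alpha$.

### 6.2. Theorem 1 and Corollary 1

*Proof of (i).* Suppose that $\lambda\le1/2$ and the method does not succeed. Whichever inequality is violated,
$$\|x-b\|\le\|b\|+\|r\|.\tag{3}$$
By (2), $2\|b\|\ge1-\lambda-\alpha$. So $\tau=\|Qb\|\ge\|b\|\sin\gamma$ is bounded away from zero.

Put $w=Qb/\tau$. Since $Qb=-Qa-Qr$,
$$\tau\le B\max_z|w'z|+\alpha,\tag{4}$$
where $z$ ranges over the correct columns. As $|w'z|\le\alpha$, we get $B\to\infty$.

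For each correct column, $\lambda\ge z'r=(x'z)(x'r)+z'Qr$. By (1), $\lambda\le x'r/B$. Therefore
$$-z'Qr\ge(1-o(1))\,x'r>0.$$
Set $u=Qr/\|Qr\|$ and $\rho=x'r/\|Qr\|$. Using (1) again,
$$|u'z|\ge(1-o(1))\rho,\qquad \rho\ge\|Qr\|+\frac{\lambda B}{\|Qr\|}\ge2\sqrt{\lambda B}.$$
Since $|u'z|\le\alpha$, we also have $\rho=O(\alpha)$.

Next, $r'b=(x'r)(x'b)+\|Qr\|\,u'b$. By (1), this gives $|u'b|\le\rho(1+\|b\|)$. Hence $|u'w|=|u'b|/\tau=O(\alpha)$. From
$$(u'z)^2+(w'z)^2\le(1+|u'w|)\|Qz\|^2$$
we obtain
$$(w'z)^2\le(1+o(1))\alpha^2-(4-o(1))\lambda B.$$
The maximum of $B\sqrt{c_1-c_2B}$ over $B$ is $2c_1^{3/2}/(3\sqrt3\,c_2)$. Thus (4) gives
$$\tau\le(1+o(1))\frac{\alpha^3}{6\sqrt3\,\lambda}.\tag{5}$$

It follows that $\lambda=O(\alpha^3)$, so $\|r\|=O(\alpha)$. Squaring (3) gives $x'b\ge1/2-O(\alpha)(1+\|b\|)$. Since $\tau\ge|x'b|\tan\gamma$ and $\|b\|\le\tau/\sin\gamma$, we conclude that $\tau\ge(1/2-o(1))\tan\gamma$. Then (5) gives $\lambda\le(1+o(1))\lambda_1$. □

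*Proof of (ii).* Let $e_0,e_1,e_2$ be orthonormal. Put $\phi=\alpha/\sqrt3$, and define $\psi\in(0,\pi/2)$ by $\cos\psi\cos\phi=\cos\alpha$. Then $\psi^2\sim2\alpha^2/3$. Take
$$x=\cos\psi\,e_0+\sin\psi\,e_2,\qquad z_\pm=\cos\phi\,e_0\pm\sin\phi\,e_1,\qquad z=\cos\gamma\,x+\sin\gamma\,e_1,$$
with $z_\pm$ correct and $z$ wrong. This is an $(\alpha,\gamma)$-sample, and its columns form a basis.

The vector
$$\nu=-\frac{e_1}{\sin\phi}+\frac{1+\sin\gamma/\sin\phi}{\cos\gamma\sin\psi}\,e_2$$
satisfies $z_\pm'\nu=\mp1$ and $z'\nu=1$. Solving $x=\beta_+z_++\beta_-z_-+tz+\lambda\nu$ coordinatewise gives
$$t\cos\gamma=1-\lambda\,\frac{1+\sin\gamma/\sin\phi}{\cos\gamma\sin^2\psi}=1-(1+o(1))\frac{\lambda}{2\lambda_1},$$
$$(\beta_+-\beta_-)\sin\phi=-t\sin\gamma+\frac{\lambda}{\sin\phi},\qquad(\beta_++\beta_-)\cos\phi=(1-t\cos\gamma)\cos\psi.$$
For $\lambda\le(1-\eta)\lambda_1$ and small $\alpha$, we have $1/2+\eta/3\le t\cos\gamma\le1$ and $\beta_+<0<\beta_-$. The optimality conditions hold, so this is the unique minimizer. Finally, $x'b=t\cos\gamma$ and $\|\lambda\nu\|=O(\alpha)$, so (F) applies. □

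*Proof of Corollary 1.* The preceding sample is defined for all $0<\alpha<\gamma$. Its unique exact representation has three nonzero coefficients, and each listed method returns it. It has $b=z/\cos\gamma$ and $a=-\tan\gamma\,e_1$. Hence $\|b\|>\|a\|$. □

### 6.3. Theorem 2

Part (ii) follows from Theorem 4, proved in Section 6.5.

*Proof of (i).* Put $\kappa=\alpha^2/\lambda$, so that $\kappa^2\le\frac19\log(1/\alpha)$. Let $z_1,\dots,z_s$ be the selected columns, $H_j$ the span of the first $j$, and $r_j$ the corresponding residual. Let $q_j$ be the Gram–Schmidt vectors, and set
$$d_j=\operatorname{dist}(z_j,H_{j-1}),\qquad c_j=|x'q_j|.$$
The first column is correct, so $\sum_{j\ge2}c_j^2\le\|r_1\|^2\le\alpha^2$. The stopping rule gives $c_jd_j=|z_j'r_{j-1}|>\lambda$ for $j\ge2$.

If no wrong column is selected, OMP succeeds. Otherwise let $z_k$ be the first wrong column. For $j\notin\{1,k\}$, the column $z_j$ is within angle $2\alpha$ of an earlier column of its class. Hence $d_j\le2\alpha$ and $c_j\ge\lambda/(2\alpha)$. There are at most $4\kappa^2$ such indices.

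We first bound $d_k$ from below. Greedy selection gives $|z_k'r_{i-1}|\le c_id_i\le\alpha d_i$ for $2\le i\le k$. So for $2\le j<k$,
$$|z_k'q_j|=\frac{|z_k'(r_{j-1}-r_j)|}{c_j}\le2\kappa(4\alpha+d_k).$$
Consequently,
$$\sin(\gamma-\alpha)\le\operatorname{dist}(z_k,H_1)\le d_k+4\kappa^2(4\alpha+d_k).$$
This gives $1/d_k=O(\log(1/\alpha))$.

The selected columns are linearly independent. Let $\Pi$ be the linear map on $H_s$ that fixes the wrong ones and annihilates the correct ones. Put $G_j=1+\|\Pi|_{H_j}\|$. Then $G_k=1+1/d_k$.

For $j>k$, subtract from $z_j$ an earlier column of its class, with the appropriate sign. The difference $w$ has $\|w\|\le2\alpha$ and $\Pi w\in\{0,w\}$. Write $w=d_jq_j+w_0$ with $w_0\in H_{j-1}$. Then $\|\Pi q_j\|\le2\alpha G_{j-1}/d_j$. Since $2\alpha/d_j\ge1$, and $1+t\le e^{t^2}$ for $t\ge1$,
$$G_j\le G_{j-1}\left(1+\frac{2\alpha}{d_j}\right)\le G_{j-1}\exp\left(\frac{4\alpha^2c_j^2}{\lambda^2}\right).$$
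Thus $G_s\le G_ke^{4\kappa^2}$. Because $\Pi z_1=0$, we have $b=\Pi(r_1-r_s)$. Therefore
$$\|b\|\le\alpha G_s=O\big(\alpha^{5/9}\log(1/\alpha)\big).$$
As $\|r_s\|\le\alpha$, OMP succeeds. □

### 6.4. Theorem 3

*Proof of (i).* Let $r$ be the residual before refitting. The optimality condition at a correct column, together with (1) and (2), gives
$$0\le x'r\le(\lambda+\alpha^2)/\cos\alpha=(1+o(1))\lambda.$$
Let $z$ be a wrong column, at angle $\theta\ge\gamma$ from $x$. The assumption on $\lambda$ gives $\alpha\sin\theta\le\lambda(1-\cos\theta)/(1+\eta)$. Hence
$$|z'r|\le(1+o(1))\lambda\cos\theta+\alpha\sin\theta<\lambda.$$
So no wrong column is selected. The support is nonempty because $\lambda<\cos\alpha$. The refit therefore has $b=0$ and $a\ne0$, and it succeeds. □

*Proof of (ii).* We first find two columns that are both selected. Put $\alpha_1=\lambda\tan(\gamma/2)/(1-\eta/2)<\alpha$ and $\gamma_1=\gamma+\alpha$. With $e_0,\dots,e_3$ orthonormal, take $x=e_0$ and
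$$v=\cos\alpha_1\,e_0-\sin\alpha_1\,e_1,\qquad z=\cos\gamma_1\,e_0+\sin\gamma_1(\cos\alpha\,e_1+\sin\alpha\,e_2).$$
Here $v$ is correct and $z$ is wrong. Let $c=v'z$. Solving $v'r=z'r=\lambda$ gives
$$(1-c^2)\beta_z=\cos\gamma_1-\lambda-c(\cos\alpha_1-\lambda)=(\eta/2+o(1))\,\alpha_1\sin\gamma>0,$$
and $\beta_v=1+o(1)$. Thus $x=\beta_vv+\beta_zz+\lambda\nu$, with positive coefficients and $v'\nu=z'\nu=1$. Since $x\notin\operatorname{span}(v,z)$, neither is $\nu$.

Now split each column in two. For small $\epsilon>0$, put
$$v_\pm=\frac{v\pm\epsilon e_3}{\sqrt{1+\epsilon^2}},\qquad z_\pm=\frac{z\pm\epsilon e_3}{\sqrt{1+\epsilon^2}},\qquad\tilde\nu=\sqrt{1+\epsilon^2}\,\nu.$$
The four columns lie on the two-dimensional sphere $S=\{w:\|w\|=1,\ w'\tilde\nu=1\}$. They also lie in the hyperplane $H=\operatorname{span}(v,z,e_3)$, which cuts $S$ in a circle. We may therefore move $z_+$ slightly along $S$, to either side of $H$. The columns then form a basis.

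Give the plus columns two thirds of the original coefficients, and the minus columns one third. Redefine $x$ as this combination plus $\lambda\tilde\nu$. Multiply the four coefficients by a common factor near one so that $\|x\|=1$. This is possible because the original fit has positive inner product with the original $x$.

The original angle inequalities were strict, so small perturbations give an $(\alpha,\gamma)$-sample. By the optimality conditions, its ℓ1 solution uses all four columns. The refit is therefore exact.

Fix $\epsilon$ and let the displacement of $z_+$ tend to zero. The limiting $x$ lies outside $H$ and has $x'e_3>0$. For one choice of side, the refitted coefficient $t$ of $z_+$ tends to $+\infty$. The only linear relation among the limiting columns is $z_+-z_-=v_+-v_-$. Hence $b/t$ tends to a positive multiple of $e_3$, and $x'b\to+\infty$. Once $x'b>1/2$, the exact fit fails. □

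### 6.5. Theorem 4

*Proof.* Both constructions use the same setting. Put
$$h=\alpha/4,\qquad\gamma_1=\gamma+\alpha,\qquad N=\lfloor n^{1/3}\rfloor,\qquad p=h/\sqrt T,$$
where $T$ depends only on $\alpha$ and is chosen below. Take orthonormal vectors $\mu_1,\mu_2,u,v,e_{t,j},f_{t,j}$ for $1\le t\le T$ and $1\le j\le N$. Let
$$w=\cos\gamma_1\,\mu_1+\sin\gamma_1\,v.$$
For a short vector $d\perp\mu_k$, write $\mu_k[d]=\sqrt{1-\|d\|^2}\,\mu_k+d$.

Class 1 contains *main points* $x_J$, indexed by $J\in\{1,\dots,N\}^T$. They share the mass $1-\eta/2$ equally. The remaining mass is shared equally by $O(TN^2)$ *auxiliary points* from the two classes.

In both constructions:

- every point of class $k$ is within angle $2h$ of $\mu_k$;
- class 2 is orthogonal to $\sin\gamma_1\,\mu_1-\cos\gamma_1\,v$;
- class 1 is orthogonal to $\mu_2-2hu$.

Within-class angles are then at most $\alpha$. The angles to the other class's span are at least $\gamma_1-2h$ for class 1 and $\pi/2-4h$ for class 2. So both are $(\alpha,\gamma)$-distributions.

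As $n\to\infty$, all auxiliary points appear in the training sample with probability tending to one. Given a testing point $x_J$, the probability that some training main point agrees with $J$ in four or more positions is at most $n\binom T4N^{-4}$, which tends to zero. It therefore suffices to prove failure at $x_J$ when all auxiliary points are present and every training main point agrees with $J$ in at most three positions.

**ℓ1 minimization.** Let $T=\lfloor h^{-2}\rfloor$ and $\kappa=pT\cos\gamma_1\le1$. Put $E_J=\sum_te_{t,J_t}$ and $x_J=\mu_1[pE_J]$. The auxiliary points are $\mu_1[\pm hv]$ in class 1, and $\mu_2[\pm h(w+\kappa e_{t,j})]$ in class 2.

Define
$$\nu=-v/h+\sigma E_J,\qquad\sigma=\frac{1+\sin\gamma_1}{h\kappa}.$$
Its inner products with the training columns are as follows.

| Column | Inner product with $\nu$ |
|---|---|
| $\mu_1[\pm hv]$ | $\mp1$ |
| $\mu_2[\pm h(w+\kappa e_{t,j})]$, $j=J_t$ | $\pm1$ |
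| $\mu_2[\pm h(w+\kappa e_{t,j})]$, $j\ne J_t$ | $\mp\sin\gamma_1$ |
| main points | between $0$ and $3p\sigma=O(h)$ |

Let $\xi=1-\lambda\sigma/p$. The assumption on $\lambda$ gives $\lambda\sigma/p\le2\lambda/(h^3\cos\gamma_1)\le1/4$. So $\xi\in[3/4,1]$. We have $x_J=a+b+\lambda\nu$, where
$$b=\frac{\xi p}{\kappa}\sum_t(w+\kappa e_{t,J_t})=\frac{\xi w}{\cos\gamma_1}+\xi pE_J,$$
$$a=\big(\sqrt{1-h^2}-\xi\big)\mu_1-\big(\xi\tan\gamma_1-\lambda/h\big)v.$$
The vector $b$ uses coefficients $\pm\xi p/(2h\kappa)$ on the columns in the second row. For small $h$, the vector $a$ uses coefficients of signs $\mp$ on the columns in the first row. The optimality conditions hold.

Every minimizer has the same fit and is supported on these two rows. Their spans intersect only at zero, so every minimizer has the same $a$ and $b$. Finally, $x_J'b=\xi+o(1)$ and $\|\lambda\nu\|=O(h)$. The method fails by (F).

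**OMP.** Let $T=\lceil5\log(1/\alpha)\rceil$, so that $p=o(h)$. Choose $\delta\in(0,p)$ sufficiently small, depending on $n$, $\alpha$ and $\lambda$. Let $x_J$ be the normalization of
$$\tilde x_J=\mu_1+20hp\,\mu_2+10p\,u+3p\,v+\sum_{t,j}p_{t,j}(e_{t,j}+f_{t,j}),$$
where $p_{t,j}=p$ if $j=J_t$, and $p_{t,j}=\delta$ otherwise.

The auxiliary points of class 1 are $\mu_1$ and $\mu_1[hv]$. Those of class 2 are $\mu_2$, $\mu_2[-hu]$ and $\mu_2[-hu/2+hd]$, where $d$ ranges over the *links*
$$e_{1,j}+\tfrac12w,\qquad f_{t,j}-\tfrac32e_{t,j},\qquad e_{t,j}-f_{t-1,i}\quad(t\ge2),$$
for all $i$ and $j$.

We run OMP on $\tilde x_J$, with the equivalent tolerance $\lambda\|\tilde x_J\|$. This is less than $hp=\alpha^2/(16\sqrt T)$, because $16\sqrt5<40$.

For every training main point $x_I$ we have $\tilde x_I'\tilde x_J\le1+116p^2$ and $\|\tilde x_I\|^2\ge1+2h^2$. The first four steps are as follows.

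1. OMP selects $\mu_1$, whose correlation is $1$. The main points and $\mu_1[hv]$ have smaller correlations because $p=o(h)$. Class 2 has correlations $O(h)$.
2. It selects $\mu_2$, whose correlation is $20hp$. Each link has $|d'r|\le5p/2$, so the other auxiliary points have absolute correlation at most $17.5hp$.
3. It selects $\mu_2[-hu]$, with absolute correlation $10hp$. The other auxiliary points have at most $7.5hp$.
4. It selects $\mu_1[hv]$, with correlation $3hp$. The other auxiliary points have at most $2.5hp$.

Here and below, each residual is obtained from $\tilde x_J$ by deleting coordinates. All coordinates of main points are nonnegative. So after the first step, main points have correlations in $[0,116p^2]$. This is $o(hp)$, and they are never selected.

The selected span now contains $\mu_1,\mu_2,u,v$, and hence $w$. The column with link $d$ has correlation $h\,d'r$. We claim that OMP next deletes the coordinates
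$$e_{1,J_1},\ f_{1,J_1},\ e_{2,J_2},\ f_{2,J_2},\ \dots,\ e_{T,J_T},\ f_{T,J_T}$$
in this order.

Suppose that an initial segment has been deleted. The link joining the next coordinate to its predecessor has $d'r=p$. For the first coordinate, this link is $e_{1,J_1}+w/2$. Every other link has $|d'r|<p$:

- links of the first kind give $0$ or $\delta$;
- links of the second kind give $0$, $-\delta/2$ or $-p/2$;
- links of the third kind give $0$, $\pm\delta$ or $\pm(p-\delta)$.

OMP therefore selects the stated link, which adds exactly the next coordinate to the span. This proves the claim. After these $2T$ steps the residual has norm at most $\delta\sqrt{2TN}\le\lambda$, and OMP stops.

In the final fit, let $k_t$ and $l_t$ be the coefficients of the links that introduced $e_{t,J_t}$ and $f_{t,J_t}$. Comparing coordinates gives
$$k_t-\tfrac32l_t=p,\qquad l_t-k_{t+1}=p,\qquad k_{T+1}=0.$$
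Hence $k_1=5p\big((3/2)^T-1\big)$. Since $(3/2)^T\ge\alpha^{-2}$, we have $k_1\to\infty$.

The projection of $b$ onto $\operatorname{span}(\mu_1,v)$ is $k_1w/2$, and $a=\mu_1+3pv-k_1w/2$. Thus
$$\|b\|^2-\|a\|^2\ge k_1\cos\gamma_1-1-9p^2>0,$$
and OMP fails. □

### 6.6. Corollary 2

*Proof.* The data form an $(\alpha,\gamma)$-sample whenever the testing class appears in the training set. With class priors $\pi_k$, the complementary event has probability $\sum_k\pi_k(1-\pi_k)^n\le2/(en)$. This proves (i). Part (ii) follows from (i) and Theorem 4.

For (iii), the nearest neighbor angle $\theta_0$ tends to zero almost surely as $n\to\infty$ [16]. Once $\theta_0\le\lambda$, OMP stops after one correct column. For ℓ1 minimization, (2) gives $b\to0$ and $r\to\lambda x$, so $a\to(1-\lambda)x$. Both methods eventually succeed. □

### 6.7. Theorem 5

*Proof.* Let $V_k$ be the span of class $k$, and work in $V_1+V_2$. Put $\Sigma_k=E[XX';Y=k]$ and $\Sigma=\Sigma_1+\Sigma_2$, which is invertible there.

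By the law of large numbers, full regression eventually fits exactly. For $x$ of class 1, its wrong-class part converges to
$$b(x)=\Sigma_2\Sigma^{-1}x.$$
So $x$ is eventually classified correctly if $x'b(x)<1/2$, and incorrectly if $x'b(x)>1/2$. Since $x-b(x)=\Sigma_1\Sigma^{-1}x\in V_1$, we have $b(x)\in W:=V_1\cap V_2$.

**Upper bound.** Change signs so that each class has Euclidean diameter at most $\alpha$. Let $\mu_k=E[X\mid Y=k]$, and let $P_V$ denote orthogonal projection onto a subspace $V$.

We first show that $b$ is rarely very large. The map $b$ is the least squares linear predictor of $X1_{\{Y=2\}}$ from $X$. Put $v=\mu_1-P_{V_2}\mu_1$, so that $\|v\|\ge\sin\gamma-\alpha$. The competing map $z\mapsto z-\mu_1(v'z)/\|v\|^2$ fixes $V_2$, annihilates $\mu_1$, and has bounded norm. Hence $E[\|b(X)\|^2\mid Y=1]=O(\alpha^2)$, and
$$\Pr\big(\|b(X)\|>\alpha^{-1/2}\mid Y=1\big)=O(\alpha^3).\tag{6}$$

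Next put $p=P_W\mu_1$ and $v_k=\mu_k-P_W\mu_k$. Then $\|P_W\mu_k\|\le\cos\gamma$ and $\|v_k\|\ge\sin\gamma-\alpha$. Define a vector $f$ by
$$f'z=p'z-\frac{(p'\mu_k)(v_k'z)}{\|v_k\|^2}\qquad(z\in V_k).$$
The two formulas agree on $W$, where both equal $\mu_1'z$. So $f$ is well defined, and $f'\mu_k=0$.

On each $V_k$, this functional has squared norm at most
$$\cos^2\gamma+\frac{\cos^4\gamma}{(\sin\gamma-\alpha)^2}=(1+o(1))\cot^2\gamma.$$
In each class, $f'X$ therefore has mean zero and lies in an interval of length $(1+o(1))\alpha\cot\gamma$. It follows that $f'X=O(\alpha)$ and
$$E[(f'X)^2\mid Y=k]\le\sigma^2,\qquad\sigma^2=(1+o(1))\frac{\alpha^2\cot^2\gamma}{4}.$$

The operator $M=\Sigma^{-1}\Sigma_2$ is self-adjoint for the inner product $\langle f_1,f_2\rangle=f_1'\Sigma f_2$, with spectrum in $[0,1]$. For $x\in V_1$ we have $\mu_1'b(x)=f'b(x)=(Mf)'x$.

For $t\in[0,1]$ and real $c$,
$$(t-c)^2(1-t)=c^2(1-t)+t(t-2c)(1-t)\le c^2(1-t)+(\tfrac12-c)^2t.$$
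Apply this inequality to $M$, with $c=\pi_2/2$. It gives
$$
\begin{aligned}
E\big[(\mu_1'b(X)-c\,f'X)^2;\,Y=1\big]&=\langle f,(M-c)^2(I-M)f\rangle\\
&\le c^2\pi_1\sigma^2+(\tfrac12-c)^2\pi_2\sigma^2=\frac{\pi_1\pi_2\sigma^2}{4}.
\end{aligned}
$$
If $Y=1$, $X'b(X)\ge1/2$ and $\|b(X)\|\le\alpha^{-1/2}$, then $\mu_1'b(X)-c\,f'X\ge1/2-O(\sqrt\alpha)$. Markov's inequality and (6) now give
$$\Pr\big(X'b(X)\ge1/2\mid Y=1\big)\le(1+o(1))\,\pi_2\sigma^2.$$

**Lower bound.** Let $w,w^\perp,v_1,v_2$ be orthonormal, and put $\tilde w=\cos(\alpha^3)w+\sin(\alpha^3)w^\perp$. Let $\gamma_1=\gamma+\alpha$ and $\gamma_2=\gamma_1+\alpha-\alpha^2$. For $i=1,2$, define
$$z_i=\cos\gamma_i\,w+\sin\gamma_i\,v_1,\qquad\tilde z_i=\cos\gamma_i\,\tilde w+\sin\gamma_i\,v_2.$$
Also let
$$z_0=\frac1R\left(z_1+\frac{\tilde w-w}{\cos\gamma}\right),$$
where $R=1+O(\alpha^3)$ makes $z_0$ a unit vector.

Put $\rho=(1-\eta)\pi_2\alpha^2\cot^2\gamma/4$. Class 1 consists of $z_0,z_1,z_2$, with conditional probabilities $\rho$, $(1-\rho)/2$ and $(1-\rho)/2$. Class 2 is uniform on $\tilde z_1,\tilde z_2$. Since $\|z_0-z_1\|=O(\alpha^3)$, this is an $(\alpha,\gamma)$-distribution for small $\alpha$.

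In the limit, full regression assigns total coefficients $\beta_z$ to the five points so as to minimize $\sum_z\beta_z^2/\Pr(X=z)$, subject to an exact fit. The points span $\mathbb R^4$, so all representations of $z_0$ have the form
$$z_0=(1-t)z_0+\frac tR\left(z_1-\frac{w}{\cos\gamma}+\frac{\tilde w}{\cos\gamma}\right).$$
Here $w$ stands for $(\sin\gamma_2\,z_1-\sin\gamma_1\,z_2)/\sin(\gamma_2-\gamma_1)$, and $\tilde w$ for the same combination of $\tilde z_1,\tilde z_2$.

Each of the four points other than $z_0$ thus has a coefficient of magnitude $(1+o(1))|t|\tan\gamma/\alpha$. The objective is
$$\frac{(1-t)^2}{\pi_1\rho}+Ct^2,\qquad C=(1+o(1))\frac{4\tan^2\gamma}{\pi_1\pi_2\alpha^2}.$$
Its minimizer is $t=1/(1+\pi_1\rho C)$, which tends to $1/(2-\eta)$. Since $b(z_0)=t\tilde w/(R\cos\gamma)$,
$$z_0'b(z_0)\to\frac1{2-\eta}>\frac12.$$
So $z_0$ is eventually misclassified, and the limiting error on class 1 is at least $\rho$. As $\eta$ is arbitrary, the theorem follows. □
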